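# Quarter-Wave Pairs of Connected Automated Vehicles: A Three-Halves Law for the Critical Penetration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far apart two communicating automated vehicles should travel in order to stabilize the most human drivers, counting those outside the pair as well as those inside. The question is answered for linearized traffic with identical drivers, as their distance $\varepsilon$ from the onset of long-wave string instability tends to zero. The onboard gains are fixed, and the communication gains are bounded and may have either sign. A pair that encloses all of its drivers stabilizes order $\varepsilon^{-1}$ of them, asymptotically no more than without communication. A pair spaced at a quarter of the critical wavelength stabilizes order $\varepsilon^{-3/2}$. The resulting penetration is optimal, including its leading constant, among all velocity feedback networks with the same gain bound whose links span $o(\varepsilon^{-1/2})$ automated and $o(\varepsilon^{-2})$ human-driven vehicles. Under independent random placement, pairing consecutive automated vehicles across at most $\varepsilon^{-2}$ drivers leaves the critical penetration of order $\varepsilon$.

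## I. Introduction

A few automated vehicles (AVs) can suppress the waves that human-driven vehicles (HVs) amplify [1]. Without communication, the required share of AVs is well understood. Hayat, Piccoli and Xiang [2] gave a formula for the critical penetration on long rings and showed that the order of the vehicles is irrelevant. Bahavarnia and Taha [3] optimized the penetration over bounded onboard gains, including on finite rings.

Connected automated vehicles (CAVs) can also respond to distant vehicles ahead [4] or behind [5], and then their positions matter. Looking several vehicles ahead enlarges the stable region of car-following models [6], [7]. Ge and Orosz [8] found that the delay of acceleration feedback should grow with the length of the link. Li, Wang and Zheng [9] studied numerically which AV formations optimize an $\mathcal H_2$ cost on a ring.

Guo, Orosz and Molnar [10] introduced CAV pairs, whose members respond to each other's velocity across $N$ HVs. They derived the stability boundaries and observed that the stable region shrinks as $N$ grows. Safety filters and links to HVs were added in [11]. In the stability analysis of [10], the pair is credited with the drivers it encloses, so that the penetration is $2/(N+2)$. Hence a single number sets both the length of the link and the amount of traffic to be stabilized. This paper separates the two.

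### A. Question, Contributions and Scope

Let a pair enclose $N$ HVs and be responsible for $K\ge N$ HVs in total. *Which $N$ allows the largest $K$, and can a larger network do better than pairs?* We answer this near the onset of long-wave instability, where the drivers amplify the frequencies $0<\omega\lesssim\sqrt\varepsilon$. The contributions are the following.

- The largest $K$ is determined asymptotically as a function of the spacing. It peaks at a quarter wavelength, with order $\varepsilon^{-3/2}$. It collapses to $O(\varepsilon^{-1})$ once the spacing exceeds the optimum by a fixed factor larger than $2/\sqrt3$ (Theorem 1).
- No network that meets the same gain bound and a locality condition has a smaller critical penetration to leading order, even if every HV broadcasts its velocity (Theorem 2).
- Linking consecutive, randomly placed CAVs does not improve the exponent of the unconnected case (Theorem 3).

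To my knowledge, the spacing law and the optimality of pairs are new. The closest work, [10], [11], treats individual packets through stability charts, while the penetration bounds of [2], [3] do not allow links. The near-onset scaling of frequencies is classical [12], as is the idea that a quarter-period phase shift produces damping.

All results concern the linearized dynamics with identical drivers and fixed onboard gains, in the limit $\varepsilon\to0$. Section II gives the models and Section III the transfer functions. Section IV states the results, Section V concludes, and the Appendix contains the proofs.

## II. Vehicle Models and Controllers

Vehicles $0,\dots,n-1$ follow a lead vehicle $n$ on one lane, and vehicle $i$ follows vehicle $i+1$. The variables $h_i$ and $v_i$ are the deviations of headway and velocity from uniform flow. If there are $m$ CAVs and $K$ HVs, the penetration is $p=m/(m+K)$.

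### A. Connected Automated Vehicles

We use the linearized network controller of [10]:

$$
\begin{aligned}
\dot h_i&=v_{i+1}-v_i,\qquad \dot v_i(t)=u_i(t-\sigma),\\
u_i&=\alpha(\kappa h_i-v_i)+\beta(v_{i+1}-v_i)+\sum_k\beta_{i,k}(v_k-v_i).
\end{aligned}\tag{1}
$$

A nonzero $\beta_{i,k}$ is called a *link*. The link gains are real and obey a fixed budget $B>0$:

$$
\sum_k|\beta_{i,k}|\le B\quad\text{for every CAV } i.\tag{2}
$$

Set $\xi=\alpha\kappa$, $\zeta=\alpha+2\beta-2\kappa$, and

$$
U(s)=\beta s+\xi,\qquad D(s)=s^2e^{s\sigma}+(\alpha+\beta)s+\xi,\qquad T=U/D.
$$

The Laplace transforms $V_i$ of the velocities satisfy

$$
DV_i=UV_{i+1}+s\sum_k\beta_{i,k}(V_k-V_i).\tag{3}
$$

**Assumption 1.** The parameters $\alpha,\kappa>0$ and $\beta,\sigma\ge0$ are fixed, $D$ has no zero in $\operatorname{Re}s\ge0$, $|T(\mathrm j\omega)|<1$ for $\omega>0$, and $\zeta>0$.

Thus a CAV without links is a string stable AV. Taylor expansion gives

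$$
\log|T(\mathrm j\omega)|=-\nu\omega^2+O(\omega^4),\qquad \nu=\frac{\alpha\zeta}{2\xi^2}.\tag{4}
$$

### B. Human Drivers

The HVs obey the optimal velocity model used in [10]. Its linearization is (1) without links and with parameters $\alpha_{\rm h},\beta_{\rm h},\kappa_{\rm h},\tau$ in place of $\alpha,\beta,\kappa,\sigma$. We write $T_{\rm h}=U_{\rm h}/D_{\rm h}$ and $\eta_{\rm h}=\alpha_{\rm h}+\beta_{\rm h}$. The gradient $\kappa_{\rm h}$ varies with the traffic speed, and we use it as the bifurcation parameter.

**Assumption 2.** The parameters $\alpha_{\rm h}>0$ and $\beta_{\rm h},\tau\ge0$ are fixed, with $2\eta_{\rm h}\tau\le1$. The gradient is $\kappa_{\rm h}=\kappa_{\rm c}+\mu\varepsilon/(2\alpha_{\rm h})$ with $\varepsilon>0$ small, where

$$
\kappa_{\rm c}=\frac{\alpha_{\rm h}}2+\beta_{\rm h},\qquad \mu=1-2\eta_{\rm h}\tau+\alpha_{\rm h}\kappa_{\rm c}\tau^2>0.
$$

The bound on $\tau$ ensures that long waves are the first to become unstable. Both assumptions are in force from here on. The symbols $C,c_1,c_2,\dots$ denote positive constants that do not depend on $\varepsilon$ or on the numbers of vehicles.

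## III. Stability Analysis

Let $G=V_0/V_n$ be the head-to-tail transfer function. As in [4], [10], a chain is *plant stable* if its characteristic roots have negative real parts. It is *head-to-tail string stable* if $|G(\mathrm j\omega)|<1$ for all $\omega>0$. We call it *stable* if both hold.

### A. Traffic Without Links

Write $T_{\rm h}(\mathrm j\omega)=e^{a(\omega)-\mathrm j\vartheta(\omega)}$ with $\vartheta$ continuous and $\vartheta(0)=0$. Put $\gamma=\mu/(2\alpha_{\rm h}^2\kappa_{\rm c}^2)$.

**Lemma 1.** *For small $\varepsilon$ the HVs are plant stable. For small $\omega$,*

$$
a(\omega)=\gamma\omega^2(\varepsilon-\omega^2)+O\big(\omega^2(\varepsilon+\omega^2)^2\big),\qquad
\vartheta(\omega)=\frac{\omega}{\kappa_{\rm h}}+O(\omega^3).\tag{5}
$$

*Moreover, $a(\omega)\le C\varepsilon^2$ for all $\omega$, and*

$$
a(\omega)\le-c_1\min\{\omega,1\}^4\quad\text{for }\omega\ge2\sqrt\varepsilon.\tag{6}
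$$

Without links, $\log|G|=Ka+m\log|T|$. Both terms are negative for $\omega\ge2\sqrt\varepsilon$. For smaller $\omega$, (4) and (5) show that the limit $\omega\to0$ decides stability to leading order. Hence, for fixed $\delta>0$ and small $\varepsilon$, the chain is

$$
\text{stable if }\ \frac Km\le(1-\delta)\frac{\nu}{\gamma\varepsilon},\qquad
\text{not stable if }\ \frac Km\ge(1+\delta)\frac{\nu}{\gamma\varepsilon}.\tag{7}
$$

This is the near-onset form of the known criterion [2]. Our baseline is therefore the penetration $\gamma\varepsilon/\nu$.

### B. The Effect of a Pair

A *packet* consists of two CAVs with $N$ HVs between them, together with $K-N$ further HVs placed ahead of or behind the pair. Let $f$ be the gain with which the tail CAV responds to the head CAV, and $b$ the gain in the opposite direction. These are $\beta_{0,N+1}$ and $\beta_{N+1,0}$ in [10]. Define

$$
R=TT_{\rm h}^N,\qquad \varphi=\frac{fs}{D},\qquad \psi=\frac{bs}{D},\qquad \Delta=1+\varphi+\psi(1-R).
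$$

Solving (3) for the two CAVs, as in [10], gives

$$
G=T_{\rm h}^{K-N}\,\frac{T(R+\varphi)}{\Delta}=T^2T_{\rm h}^K\,E,\qquad
E=\frac{1+\varphi/R}{\Delta}.\tag{8}
$$

The factor $E$ contains the whole effect of communication. Write $R(\mathrm j\omega)=e^{r-\mathrm j\Theta}$, so that $r=Na+\log|T|$ and $\Theta=N\vartheta+O(\omega)$ for small $\omega$.

**Lemma 2.** *Suppose that $|f|,|b|\le B$, that $|r|$ is bounded by a constant, and that $\omega$ is small. Then, uniformly in $N$ and the gains,*

$$
\log|E|=-\frac{f-b}{\xi}\,\omega\sin\Theta+O(\omega^2+\omega|r|),\tag{9}
$$

$$
|E-1|\le C\omega\,|1-R|.\tag{10}
$$

By (4), an AV attenuates a slow wave at second order in $\omega$. By (9), a link acts at first order, but the sign of its effect depends on the phase lag $\Theta$ across the pair.

## IV. Results

### A. The Best Spacing of a Pair

Let $K_{\max}(N)$ be the largest $K\ge N$ for which some gains $|f|,|b|\le B$ make the packet stable. Set it to zero if there is none. Define

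$$
\Phi(\theta)=\inf_{0<x<1}\frac{\sin(\theta x)}{x(1-x^2)},\qquad 0\le\theta<\pi.
$$

**Theorem 1.** *Let $\varepsilon\to0$ and $N\sqrt\varepsilon/\kappa_{\rm c}\to\theta\in[0,\infty]$.*

*(a) If $\theta<\pi$, then*

$$
\varepsilon^{3/2}K_{\max}(N)\to\frac{2B}{\xi\gamma}\,\Phi(\theta).\tag{11}
$$

*For $\theta>0$ this limit is attained with $f=B$, $b=-B$. More generally, for $\theta>0$, fixed gains $f>b$ attain (11) with $f-b$ in place of $2B$, provided that $D+(f+b)s$ has no zero in $\operatorname{Re}s\ge0$.*

*(b) If $\pi<\theta<\infty$, then $K_{\max}(N)=O(\varepsilon^{-1})$.*

*(c) If $\theta=\infty$, then $K_{\max}(N)\le(1+o(1))\,2\nu/(\gamma\varepsilon)$.*

*Furthermore, $\Phi(\theta)\ge\theta/2$, and $\Phi(\theta)=\theta$ for $\theta\le\sqrt6$. The unique maximum of $\Phi$ is $3\sqrt3/2$, attained at $\theta=\sqrt3\pi/2$.*

To interpret the optimum, note that the amplification per wavelength is proportional to $a/\vartheta$. To leading order it is largest at $\omega_*=\sqrt{\varepsilon/3}$. This critical wave has a length of $\Lambda\sim2\pi\kappa_{\rm c}/\omega_*$ vehicles. The best spacing and the corresponding number of drivers are

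$$
N_*\sim\frac{\sqrt3\,\pi\kappa_{\rm c}}{2\sqrt\varepsilon}\sim\frac\Lambda4,\qquad
K_*\sim\frac{3\sqrt3\,B}{\xi\gamma}\,\varepsilon^{-3/2}.\tag{12}
$$

Compared with two unconnected AVs, the number of drivers is multiplied by $3\sqrt3\,B\kappa/(\zeta\sqrt\varepsilon)$ to leading order. Almost all of these drivers are outside the pair.

Errors in the spacing have asymmetric consequences. A pair that is too short loses its benefit gradually, whereas one that is 16% too long loses the exponent. The $\omega=0$ boundary of [10] corresponds to replacing $\Phi(\theta)$ by $\theta$. It is asymptotically exact for $\theta\le\sqrt6$, but it shows neither the maximum nor the collapse.

The best backward gain is negative, so the head CAV speeds up when the tail CAV is slower than itself. With $f=-b$, the stability condition on $D+(f+b)s$ holds for every $B$. A forward link alone gives half of (11), provided that $D+Bs$ has no zero in $\operatorname{Re}s\ge0$.

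**Corollary 1.** *Among packets with $K=N$, the largest stabilizable $N$ is $(1+o(1))\,2\nu/(\gamma\varepsilon)$, with or without communication.*

Indeed, by (7), zero link gains achieve this value. Any $N$ of at least this order has $\theta=\infty$, so Theorem 1(c) applies. Near onset, a pair that encloses all of its drivers thus gains nothing to leading order.

### B. Critical Penetration in General Networks

Now allow any number of CAVs, any placement, and any links that satisfy (2). The index $k$ in (1) may refer to any vehicle, including an HV or the lead vehicle. A link between $i$ and $k$ *spans* the vehicles $l$ with $\min\{i,k\}\le l<\max\{i,k\}$. Define

$$
p_*(\varepsilon)=\frac{2\xi\gamma}{3\sqrt3\,B}\,\varepsilon^{3/2}.
$$

**Theorem 2.** *There are constants $\rho_0,C>0$ with the following property. Let $\sqrt\varepsilon\le\rho\le\rho_0$, and consider a stable chain that satisfies (2) and at least one of these conditions:*

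*(i) every link spans at most $\rho\,\varepsilon^{-1/2}$ CAVs and at most $\rho\,\varepsilon^{-2}$ HVs;*

*(ii) the chain contains at most $\rho\,\varepsilon^{-1/2}$ CAVs.*

*Then $p\ge(1-C\rho)\,p_*(\varepsilon)$.*

Condition (i) permits chains of any length, with overlapping links in both directions. Condition (ii) permits links of any length.

**Corollary 2.** *Let $\sqrt\varepsilon\le\rho\to0$. The infimum of the penetration over stable chains satisfying (2) and (i) is $(1+o(1))\,p_*(\varepsilon)$. It is attained to leading order by disjoint quarter-wave pairs.*

To see this, concatenate any number of the packets in (12). The resulting chain is stable, satisfies (i), and has penetration $2/(K_*+2)\sim p_*$. Within this class, therefore, richer communication graphs and connected HVs add nothing to leading order.

### C. Random Placement

The large-scale simulations of [10] place the CAVs at random and link nearby consecutive ones. Our last result shows that the three-halves law does not arise in this way.

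**Theorem 3.** *Let each vehicle be a CAV independently with probability $p\in(0,1)$. Allow links only within disjoint pairs of consecutive CAVs that enclose at most $\varepsilon^{-2}$ HVs. The pairs and their gains, subject to (2), may depend on the entire arrangement. There is $c_2>0$ such that the following hold for fixed $\delta>0$ and small $\varepsilon$.*

*(a) If $p\le c_2\varepsilon$, then almost surely, for all large $n$, no such choice is stable.*

*(b) If $p\ge(1+\delta)\gamma\varepsilon/\nu$, then almost surely, for all large $n$, the chain without links is stable.*

At a penetration of order $\varepsilon$, only a fraction $O(\sqrt\varepsilon)$ of the CAVs has a partner within one wavelength. Quarter-wave pairs must therefore be formed deliberately.

## V. Conclusions

Near the onset of long-wave instability, the value of a CAV pair is governed by the phase lag between its members. Quarter-wave spacing lowers the critical penetration from order $\varepsilon$ to order $\varepsilon^{3/2}$. Pairs achieve the best leading constant among the networks of Theorem 2.

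The results have several limits. The required communication range grows like $\varepsilon^{-1/2}$, and the proofs do not quantify how small $\varepsilon$ must be. The numerical example of [10] has $\eta_{\rm h}=0.7\,\mathrm s^{-1}$ and $\tau=0.8\,$s, whereas Assumption 2 requires $\tau\le5/7\,$s for that $\eta_{\rm h}$. No claim is therefore made about its charts. Onboard gains that vanish with $\varepsilon$, nonlinear effects and collision avoidance are not treated. Whether networks that violate both (i) and (ii) can beat $p_*$ remains open.

## Appendix

### A. Proof of Lemma 1

Direct calculation gives $|D_{\rm h}(\mathrm j\omega)|^2-|U_{\rm h}(\mathrm j\omega)|^2=\omega^2F(\omega)$, where

$$
F(\omega)=\omega^2-2\eta_{\rm h}\omega\sin(\omega\tau)+2\alpha_{\rm h}\big(\kappa_{\rm c}-\kappa_{\rm h}\cos(\omega\tau)\big).
$$

At $\varepsilon=0$ this equals

$$
(1-2\eta_{\rm h}\tau)\omega^2+2\eta_{\rm h}\omega\big(\omega\tau-\sin(\omega\tau)\big)+2\alpha_{\rm h}\kappa_{\rm c}\big(1-\cos(\omega\tau)\big),
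$$

which is positive for $\omega>0$. The same holds for every smaller delay. Hence no zero of $D_{\rm h}$ meets the imaginary axis as the delay grows from $0$ to $\tau$. At zero delay, $D_{\rm h}$ is a quadratic with positive coefficients. This proves plant stability at $\varepsilon=0$, and it persists for small $\varepsilon$.

Next, $F=\mu(\omega^2-\varepsilon)+O(\omega^2(\varepsilon+\omega^2))$ and $a=-\frac12\log(1+\omega^2F/|U_{\rm h}|^2)$. This gives the first part of (5). The second part follows because $T_{\rm h}'(0)=-1/\kappa_{\rm h}$ and $\vartheta$ is odd. Note also that $\vartheta$ is jointly analytic in $(\omega,\varepsilon)$ near the origin.

For a small fixed $\delta$, (5) gives (6) on $[2\sqrt\varepsilon,\delta]$. On $[\delta,\infty)$, $|T_{\rm h}|$ is bounded by a constant below one. This follows from the positivity of $F$ at $\varepsilon=0$, continuity, and uniform decay at infinity. Finally, (5) and (6) give $a\le C\varepsilon^2$. ∎

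### B. Proof of Lemma 2

We have $\varphi=\mathrm j\omega f/\xi+O(\omega^2)$ and $\psi=\mathrm j\omega b/\xi+O(\omega^2)$. Since $R$ and $1/R$ are bounded, $\Delta=1+O(\omega)$. The identity

$$
E-1=\frac{(1-R)(\varphi/R-\psi)}{\Delta}
$$

proves (10). It also gives

$$
\log|E|=\operatorname{Re}\Big(\frac\varphi R-\varphi-\psi+\psi R\Big)+O(\omega^2)
=-\frac\omega\xi\big(fe^{-r}-be^{r}\big)\sin\Theta+O(\omega^2),
$$

which implies (9). ∎

### C. Proof of Theorem 1

*Step 1: The function $\Phi$.* Let $g(x)=\sin(\theta x)/(x(1-x^2))$ with $0<\theta<\pi$. The function $\sin t/t$ decreases on $(0,\pi]$. Thus, for $0<x<1$, the product formula for the sine gives

$$
g(x)\ge\theta\,\frac{\sin(\pi x)}{\pi x(1-x^2)}=\theta\prod_{l\ge2}\Big(1-\frac{x^2}{l^2}\Big)\ge\frac\theta2 .
$$

For $x>1$, $g(x)$ is positive only if $\sin(\theta x)<0$, which requires $x>\pi/\theta$. In that case $-\sin(\theta x)\le\theta x-\pi\le\theta(x-1)$, so $g(x)\le\theta/(x(x+1))\le\theta^2/(2\pi)$. Together with $g(0^+)=\theta$, this yields

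$$
\sup_{x>1}g(x)\le\frac{\theta^2}{2\pi}<\frac\theta2\le\Phi(\theta)\le\theta.\tag{13}
$$

If $\theta\le\sqrt6$, then $\sin(\theta x)\ge\theta x-\theta^3x^3/6\ge\theta x(1-x^2)$, so $\Phi(\theta)=\theta$.

Taking $x=1/\sqrt3$ gives $\Phi(\theta)\le\frac{3\sqrt3}2\sin(\theta/\sqrt3)$. Hence the value $3\sqrt3/2$ can only occur at $\theta=\sqrt3\pi/2$. With $y=\sqrt3x$, it occurs there provided that

$$
\sin(\pi y/2)\ge(3y-y^3)/2,\qquad 0\le y\le\sqrt3 .
$$

For $y\le1/2$, the difference of the two sides is at least

$$
y\Big[\frac{\pi-3}2-\Big(\frac{\pi^3}{48}-\frac12\Big)y^2\Big]\ge0.
$$

For $y\ge1/2$, the left side is at least $1-\pi^2(y-1)^2/8$, while the right side equals $1-(y+2)(y-1)^2/2$. The inequality follows from $(y+2)/2\ge5/4>\pi^2/8$.

*Step 2: Expansion at low frequencies.* Let $\theta<\infty$, fix $X$, and put $\omega=\sqrt\varepsilon\,x$ with $0<x\le X$. By (4) and (5), $r=O(\omega^2)$ and $\Theta=x(\theta+o(1))$, uniformly in $x$. Set $k=\gamma K\varepsilon^{3/2}$ and $w=(f-b)/\xi$. Then (4), (5), (8) and (9) give

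$$
\frac{\log|G(\mathrm j\omega)|}{\sqrt\varepsilon\,x^2}=k\big(1-x^2+O(\varepsilon)\big)-w\,\frac{\sin(\theta x)}x+o(1),\tag{14}
$$

uniformly in $x\in(0,X]$, in $K$, and in the gains.

If $\theta<\pi$ and the packet is stable, apply (14) at a fixed $x\in(0,1)$. Since $\sin(\theta x)\ge0$ and $w\le2B/\xi$, we obtain $\limsup k\le(2B/\xi)\,g(x)$. Taking the infimum over $x$ proves the upper bound in (11), including the case $\theta=0$.

*Step 3: Plant stability.* Let $0<\theta<\pi$. Fix $f>b$ such that $D_+=D+(f+b)s$ has no zero in $\operatorname{Re}s\ge0$. By (3), the characteristic function of the packet is, up to a nonvanishing factor,

$$
D_{\rm h}^K\big[(D+fs)(D+bs)-bs(UT_{\rm h}^N+fs)\big]=D_{\rm h}^K\,D\,D_+\,(1-QT_{\rm h}^N),
$$

where $Q=bsT/D_+$. The function $QT_{\rm h}^N$ is analytic on the closed right half-plane and vanishes at infinity there.

On the imaginary axis, $|Q|\le C\min\{\omega,1\}$ and $|T_{\rm h}^N|\le e^{CN\varepsilon^2}\le2$ for small $\varepsilon$. Since $N\to\infty$, (6) shows that $T_{\rm h}^N\to0$ uniformly on $\omega\ge\delta$, for each $\delta>0$. Therefore $\sup_\omega|QT_{\rm h}^N|\to0$. By the maximum principle, the packet is plant stable for small $\varepsilon$.

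We also note that $\Delta=(D_+/D)(1-QT_{\rm h}^N)$. Hence $|\Delta|$ is bounded away from zero on the imaginary axis, uniformly in $\varepsilon$.

*Step 4: String stability.* By (13), we may choose $k_0$ arbitrarily close to $w\Phi(\theta)$ with $w\theta^2/(2\pi)<k_0<w\Phi(\theta)$. Let $K=\lfloor k_0/(\gamma\varepsilon^{3/2})\rfloor$.

For $\omega\ge2\sqrt\varepsilon$ we have $|R|\le1$. The functions $\varphi$ and $\psi$ are $O(\min\{\omega,1\})$, so Step 3 gives $|T(R+\varphi)/\Delta|\le1+C\min\{\omega,1\}$. By (6) and (8),

$$
\log|G|\le-c_1(K-N)\min\{\omega,1\}^4+C\min\{\omega,1\}.
$$

Since $K-N\sim k_0/(\gamma\varepsilon^{3/2})$, there is a fixed $X\ge2$ such that this is negative for all $\omega\ge X\sqrt\varepsilon$.

It remains to consider $\omega\le X\sqrt\varepsilon$. The continuous function

$$
\Psi(x)=w\,\frac{\sin(\theta x)}x-k_0(1-x^2)=(1-x^2)\big(wg(x)-k_0\big)
$$

is positive on $(0,1)$ and on $(1,\infty)$ by the choice of $k_0$. Also, $\Psi(0)=w\theta-k_0>0$ and $\Psi(1)=w\sin\theta>0$. So $\Psi$ has a positive minimum on $[0,X]$, and (14) is negative on all of $(0,X]$ for small $\varepsilon$.

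The packet is thus stable. The choice $f=B$, $b=-B$ has $D_+=D$ and $w=2B/\xi$, which completes the proof of (a).

*Step 5: Part (b).* By Step 2 and continuity, $\Theta=\pi$ at some $\omega=\sqrt\varepsilon\,x$ with $x\to\pi/\theta<1$. At this frequency, (9) gives $\log|E|=O(\varepsilon)$ for all admissible gains. Also, $\log|T|=O(\varepsilon)$, while $a(\omega)$ is positive and of order $\varepsilon^2$. Hence $|G|<1$ forces $K=O(\varepsilon^{-1})$.

*Step 6: Part (c).* At $\omega=4\pi\kappa_{\rm h}/N$ we have $\Theta\to4\pi$. Hence $\Theta=2\pi$ at some smaller frequency $\omega=O(1/N)=o(\sqrt\varepsilon)$. There $a=\gamma\varepsilon\omega^2(1+o(1))$, and $R=e^r$ with $r=O(\omega^2(1+N\varepsilon))\to0$.

By (10) and $N\le K$, we get $\log|E|=O(\omega^3(1+K\varepsilon))$. A stable packet therefore satisfies

$$
0>\frac{\log|G|}{\omega^2}=\gamma K\varepsilon\,(1+o(1))-2\nu+o(1),
$$

which proves (c). ∎

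### D. Proof of Theorem 2

Evaluate all responses at $s=\mathrm j\omega_*$, with $V_n=1$. Stability gives $|V_0|<1$. By (5),

$$
a_*:=a(\omega_*)=\tfrac29\gamma\varepsilon^2(1+O(\varepsilon))>0.
$$

For an HV, $|V_i|=e^{a_*}|V_{i+1}|$. For a CAV, let $M_i$ be the largest modulus among $V_i$, $V_{i+1}$ and the $V_k$ with $\beta_{i,k}\ne0$. Move the terms in $V_i$ to the left side of (3). Both $|U|$ and $|D+s\sum_k\beta_{i,k}|$ equal $\xi+O(\varepsilon)$, because their first-order terms in $\omega_*$ are imaginary. By (2),

$$
V_i=T_iV_{i+1}+e_i,\qquad |T_i|=1+O(\varepsilon),\qquad |e_i|\le\frac{B\omega_*}\xi(1+O(\varepsilon))M_i.\tag{15}
$$

Assign the length $\ell_i=\sqrt\varepsilon$ to each CAV and $\ell_i=\varepsilon^2$ to each HV. For an HV, put $M_i=|V_i|$. Then there is a constant $C_0$ such that, for every $i$,

$$
\big||V_i|-|V_{i+1}|\big|\le C_0\,\ell_iM_i.\tag{16}
$$

We claim that no $V_i$ vanishes and that

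$$
M_i\le(1+C\rho)|V_i|\quad\text{for every CAV } i.\tag{17}
$$

*Case (i).* We use a weighted maximum argument, a standard way to obtain Harnack inequalities. Let $z_i=\sum_{l<i}\ell_l$. Every $\ell_i$ is at most $\rho$, and all indices entering $M_i$ lie within distance $2\rho$ of $z_i$.

Put $\lambda=2C_0$ and fix an index $i_0$. Let $q$ maximize $|V_i|e^{-\lambda|z_i-z_{i_0}|}$ over $0\le i\le n$. Then $V_q\ne0$ because $V_n=1$, and $|V_k|\le|V_q|e^{\lambda|z_k-z_q|}$ for all $k$.

Suppose that $q\ne i_0$. Let $q'$ be the neighbor of $q$ in the direction of $i_0$, and let $\ell=|z_q-z_{q'}|$. Maximality gives $|V_{q'}|\le e^{-\lambda\ell}|V_q|$. On the other hand, (16) for this step involves only indices within $3\rho$ of $z_q$. Therefore

$$
|V_{q'}|\ge\big(1-C_0\ell e^{3\lambda\rho}\big)|V_q|.
$$

Combining the two bounds,

$$
\lambda\ell e^{-\lambda\rho}\le1-e^{-\lambda\ell}\le C_0\ell e^{3\lambda\rho},
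$$

and so $2\le e^{4\lambda\rho}$. This is false if $\rho_0$ is small enough.

Hence $q=i_0$. Since $i_0$ was arbitrary, every $V_i$ is nonzero and $|V_k|\le|V_i|e^{\lambda|z_k-z_i|}$ for all $i,k$. This proves (17).

*Case (ii).* Let $M=\max_i|V_i|$. Moving toward the tail, an HV never decreases the modulus. By (16), all the CAVs together decrease it by at most $C_0\rho M$. Starting from an index where $M$ is attained gives $1>|V_0|\ge(1-C_0\rho)M$. Starting from the lead vehicle gives $|V_i|\ge1-C_0\rho M$ for every $i$. These two bounds imply (17).

*Conclusion.* By (15), (17) and $\sqrt\varepsilon\le\rho$, every CAV satisfies

$$
\log\frac{|V_{i+1}|}{|V_i|}\le\frac{B\omega_*}\xi(1+C\rho).
$$

Summing over all vehicles,

$$
0<\log\frac{|V_n|}{|V_0|}\le-Ka_*+m\,\frac{B\omega_*}\xi(1+C\rho).
$$

Since $\xi a_*/(B\omega_*)=p_*(1+O(\varepsilon))$, we obtain $m\ge(1-C\rho)p_*K$. The theorem follows because $p=m/(m+K)$ and $p_*=O(\varepsilon^{3/2})$. ∎

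### E. Proof of Theorem 3

Part (b) follows from (7), since $K/m\to(1-p)/p$ almost surely.

For (a), put $\omega=\sqrt\varepsilon\,x$ with $1/3\le x\le2/3$. On this interval $a\ge c_3\varepsilon^2$. The pairs are disjoint, so

$$
\log|G|=Ka+m\log|T|+\sum_{\text{pairs}}\log|E|.
$$

For a pair with $N\le\varepsilon^{-2}$, the quantity $r=O(\varepsilon+N\varepsilon^2)$ is bounded. Thus (9) gives

$$
\log|E|=-\frac{f-b}\xi\sqrt\varepsilon\,x\sin\big(N\vartheta(\sqrt\varepsilon\,x)\big)+O(\varepsilon+N\varepsilon^{5/2}).
$$

Let $\chi$ be a fixed smooth probability density supported in $(1/3,2/3)$. For small $\varepsilon$, the function $x\mapsto\vartheta(\sqrt\varepsilon\,x)/\sqrt\varepsilon$ has first derivative at least $1/(2\kappa_{\rm c})$. Its second and third derivatives are bounded. Two integrations by parts therefore give

$$
\Big|\int\chi(x)\,x\sin\big(N\vartheta(\sqrt\varepsilon\,x)\big)\,dx\Big|\le\frac C{(1+N\sqrt\varepsilon)^2}.
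$$

Let $N_1,\dots,N_{m-1}$ be the numbers of HVs in all gaps between consecutive CAVs. The values of $N$ over the pairs sum to at most $K$. Hence, for small $\varepsilon$ and every choice of pairs and gains,

$$
\int\chi\log|G|\,dx\ge\frac{c_3}2K\varepsilon^2-Cm\varepsilon-C\sqrt\varepsilon\sum_{l=1}^{m-1}\frac1{(1+N_l\sqrt\varepsilon)^2}.\tag{18}
$$

The gaps are independent, and each takes the value $N$ with probability $p(1-p)^N\le p$. The mean of each summand is thus at most

$$
p\sum_{N\ge0}(1+N\sqrt\varepsilon)^{-2}\le\frac{2p}{\sqrt\varepsilon}.
$$

By the strong law of large numbers, the right side of (18), divided by $n$, almost surely converges to a limit that is at least

$$
\frac{c_3}2(1-p)\varepsilon^2-Cp\varepsilon-2Cp^2.
$$

This is positive when $p\le c_2\varepsilon$ and $c_2$ is small enough. For all large $n$, every choice of pairs and gains then has $|G(\mathrm j\omega)|>1$ at some frequency. ∎
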